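\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^2}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Bin}{\operatorname{Bin}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Two Triangles at a Time:\\ A Short Proof of Exact Direction Recovery for TriDE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
TriDE refines pairwise translation directions by testing candidates against weighted camera triangles. Chen, Wang, and Shi proved that one sweep recovers every direction under deterministic conditions, and deduced recovery thresholds for Erd\H{o}s--R\'enyi and random geometric graphs. We give a simpler, self-contained proof of all three theorems. The geometry reduces to the expansion of the vector triple product. One exponential moment then replaces the covering net and the separate triangle counts, for both graph models at once. The argument also needs fewer hypotheses: false candidates may be arbitrarily close to the true direction.
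\end{abstract}

\section{Introduction}

Global structure-from-motion computes camera locations from the directions between pairs of cameras. Some of these directions are wrong. Triangles can expose the errors, because the three true directions of a triangle lie in a plane. TriDE~\cite{tride} uses this fact to repair an edge. Each triangle on the edge proposes a plane, and the algorithm picks the candidate direction with the smallest weighted sum of distances to these planes.

The recovery proof in~\cite[Appendix~H]{tride} has two layers. The deterministic layer bounds the error of the selected candidate. It then rounds that error to zero, assuming that no false candidate lies within distance $\eta$ of the truth. The probabilistic layer bounds the number of clean triangles from below and the number of all triangles from above. It also shows that the clean planes penalize every false direction, using concentration on a net and a Lipschitz extension. These estimates are assembled separately for the two graph models.

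We shorten both layers with two observations. First, a corrupted triangle can favor a false candidate by at most the error of that candidate. Gain and loss are then both proportional to the error, so the truth is an exact minimizer and nothing has to be rounded. Second, two clean triangles together penalize a candidate by at least its error times the sine of their dihedral angle. This sine does not depend on the candidate, so there is only one scalar sum to estimate on each edge. The two observations are the two sides of the triangle inequality for one vector identity.

\section{Related Work}

The algorithm, the corruption model, and the theorems reproved here are due to Chen, Wang, and Shi~\cite{tride}. Theirs is the only earlier proof we know. We keep their routine estimates for point support and candidate recall, and derive both in full. The first is Hoeffding's inequality~\cite{hoeffding}, and the second is the usual RANSAC count~\cite{ransac}. Exponential reweighting of cycles was analyzed earlier for group synchronization~\cite{cemp} and for camera locations~\cite{cyclesync}.

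The score on one edge is a weighted form of the objective of dual principal component pursuit~\cite{dpcp}. In robust subspace recovery it is standard to obtain exactness by comparing the growth of the inlier terms, called permeance, with the possible decrease of the outlier terms; see~\cite[Lemma~2.3]{reaper} and~\cite[Theorem~1]{zhu}. Our deterministic step is an elementary instance of that principle.

Well-distributed point sets were defined by Hand, Lee, and Voroninski for ShapeFit~\cite{shapefit}. As we recall it, their treatment of Gaussian locations also splits the points into disjoint pairs, and we do not claim the pairing idea as ours. What makes it effective here is that the population hypothesis of~\cite{tride} directly bounds the mean sine of a pair. The tail estimate follows Chernoff's method~\cite{chernoff}.

This note contributes:
\begin{enumerate}[nosep]
\item a one-inequality proof of the deterministic theorem, with no candidate separation;
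\item one net-free proof for both random graph theorems, with explicit constants and weaker hypotheses.
\end{enumerate}

\section{Problem Setup}

We use the one-sweep model of~\cite{tride}. There are $n\ge3$ cameras at distinct locations $t_1,\dots,t_n\in\R^3$, and a view graph with edge set $E$. The true direction of $ij\in E$ is $g_{ij}^\star=(t_i-t_j)/\|t_i-t_j\|$, up to sign. For unit vectors $c,g$, put
\[
 \err(c,g)=\|c\times g\|=\|P_{g^\perp}c\|\in[0,1].
\]
Each edge $e$ has an initial direction $g_e^{(0)}$, a finite candidate pool $\mathcal C_e\subset\Sph$, and unit correspondence normals $x_{e,1},\dots,x_{e,N_e}$. Its \emph{point support} is
\begin{equation}\label{eq:support}
 A_e=\frac1{N_e}\sum_{m=1}^{N_e}
 \exp\Bigl(-\frac{\arcsin^2|g_e^{(0)}\cdot x_{e,m}|}{2\sigma_0^2}\Bigr),
 \qquad \sigma_0=1^\circ .
\end{equation}

The \emph{witnesses} $\cN_{ij}$ of an edge $ij$ are the common neighbors $k$ that pass the algorithm's nondegeneracy test. Suppressing $ij$, write
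\[
 \nu_k=\frac{g_{ik}^{(0)}\times g_{jk}^{(0)}}{\|g_{ik}^{(0)}\times g_{jk}^{(0)}\|},
 \qquad H_k=A_{ik}+A_{jk},
 \qquad S(c)=\sum_{k\in\cN}e^{\beta H_k}|c\cdot\nu_k|,
\]
where $\beta\ge0$. One sweep returns a minimizer $g_{ij}^+$ of $S$ over $\mathcal C_{ij}$. Rescaling all weights by a common positive factor does not affect this choice.

A set $R\subseteq E$ of \emph{clean} edges is initialized exactly: $g_e^{(0)}=\pm g_e^\star$ for $e\in R$. Split the witnesses of $ij$ into
\[
 \cG=\{k\in\cN: ik,jk\in R\},\qquad \cB=\cN\setminus\cG .
\]
For $k\in\cG$, the vector $\nu_k$ is normal to the true triangle, so $\nu_k\perp g_{ij}^\star$. We say that the edge has \emph{gap} $\Delta$ if $H_k-H_\ell\ge\Delta$ for all $k\in\cG$ and $\ell\in\cB$.

\section{Theory at a Glance}

Appendix~\ref{app} contains the formal statements and the complete proofs. Its only outside ingredient beyond elementary probability is Hoeffding's inequality.

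Fix an edge with true direction $g$ and gap $\Delta$. Group its clean witnesses into disjoint pairs, and let $T$ be the sum of $\|\nu_k\times\nu_\ell\|$ over these pairs. After rescaling the weights,
\[
 S(c)-S(g)\ \ge\ \bigl(T-|\cB|e^{-\beta\Delta}\bigr)\err(c,g)
 \qquad\text{for all }c\in\Sph .
\]
Recovery therefore comes down to the sign of one number per edge. In the random models, Markov's inequality shows that this number is positive with high probability. Table~\ref{tab} lists the resulting conditions.

\begin{table}[ht]
\centering\small
\caption{Sufficient coverage and sharpness conditions, in addition to a support gap and candidate recall. Here $s=(1-q)^2$, $\varepsilon=e^{-\beta\Delta}$, and $\Lambda=\log(n^2/\zeta)$. The other parameters are defined in Appendix~\ref{app}. The complete graph is the case $p=1$.}
\label{tab}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
Model & Chen, Wang, and Shi~\cite{tride} & This note\\
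\midrule
Deterministic & $(1-a)\varepsilon/(ac_{\rm wd})<\eta$ & $(1-a)\varepsilon/(ac_{\rm wd})<1$\\
\addlinespace
Erd\H{o}s--R\'enyi & $np^2s\ge C\Lambda/c_0^2$ & $np^2s\ge100\Lambda/c_0$\\
 & $8\varepsilon/(c_0s)<\eta$ & $8\varepsilon/(c_0s)\le1$\\
\addlinespace
Random geometric & $nr^3s\ge C(v_-,v_+,c_{\rm lens})\Lambda$ & $nr^3s\ge100\Lambda/(v_-c_{\rm lens})$\\
 & $8v_+\varepsilon/(v_-c_{\rm lens}s)<\eta$ & $8\varepsilon/(c_{\rm lens}s)\le1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and Limitations}

The recovery theorems for TriDE follow from one vector identity and one moment computation, together with the routine support and recall bounds. The proof also shows that whenever the error bound of~\cite{tride} is below the trivial value $1$, the error is zero. The model remains noiseless on clean edges and still requires a support gap. As in~\cite{tride}, the thresholds are sufficient conditions for recovering unoriented directions. We prove no converse and make no claim about camera locations.

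\appendix
\section{Theory: Exact Direction Recovery from the Triple Product}\label{app}

Section~\ref{sec:det} treats the deterministic theorem. Section~\ref{sec:prob} gives the moment estimate, and Section~\ref{sec:random} applies it to both graph models. Section~\ref{sec:compare} checks that the statements of~\cite{tride} follow at full strength.

\subsection{Deterministic exact recovery}\label{sec:det}

For unit vectors, the identity $u\times(v\times w)=(u\cdot w)v-(u\cdot v)w$ gives
\[
 |u\cdot v|-|u\cdot w|\ \le\ \|u\times(v\times w)\|\ \le\ |u\cdot v|+|u\cdot w|.
\]
Take $(u,v,w)=(\nu,g,c)$ on the left and $(u,v,w)=(c,\nu,\nu')$ on the right. For unit vectors $c,g,\nu,\nu'$ we obtain
\begin{align}
 |c\cdot\nu|-|g\cdot\nu|&\ge-\err(c,g),\label{eq:bad}\\
 |c\cdot\nu|+|c\cdot\nu'|&\ge\|\nu\times\nu'\|\err(c,g)
 \qquad\text{if }\nu,\nu'\perp g.\label{eq:pair}
\end{align}
The second line uses that $\nu\times\nu'$ is then a multiple of $g$.

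\begin{lemma}[One edge]\label{lem:edge}
Consider an edge with true direction $g$ and gap $\Delta$. Suppose that some $T>|\cB|e^{-\beta\Delta}$ satisfies
\begin{equation}\label{eq:growth}
 \sum_{k\in\cG}|c\cdot\nu_k|\ge T\err(c,g)\qquad\text{for all }c\in\Sph .
\end{equation}
Then $\pm g$ are the only minimizers of $S$ on $\Sph$. In particular, the sweep returns $\pm g$ if the pool contains it.
\end{lemma}

\begin{proof}
Since $T>0$, the set $\cG$ is nonempty. Rescale $S$ so that the least weight on $\cG$ is $1$. The weights on $\cB$ are then at most $e^{-\beta\Delta}$. The terms from $\cG$ vanish at $g$, and~\eqref{eq:bad} applies to the terms from $\cB$. Hence
\[
 S(c)-S(g)\ge\bigl(T-|\cB|e^{-\beta\Delta}\bigr)\err(c,g).\qedhere
\]
\end{proof}

\begin{theorem}[Deterministic one-sweep recovery]\label{thm:det}
Let $a\in(0,1]$ and $c_{\rm wd},\Delta>0$. Suppose that every edge $ij$ has gap $\Delta$, has $\pm g_{ij}^\star$ in its pool, and satisfies
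\[
 |\cG|\ge a|\cN|>0,\qquad
 \frac1{|\cG|}\sum_{k\in\cG}|c\cdot\nu_k|\ge c_{\rm wd}\err(c,g_{ij}^\star)
 \quad\text{for all }c\in\Sph .
\]
Put $\theta=\dfrac{1-a}{a\,c_{\rm wd}}e^{-\beta\Delta}$. If $\theta<1$, then $g_{ij}^+=\pm g_{ij}^\star$ on every edge. In all cases, $\max_{ij}\err(g_{ij}^+,g_{ij}^\star)\le\theta$.
\end{theorem}

\begin{proof}
With $T=c_{\rm wd}|\cG|$ we have $|\cB|e^{-\beta\Delta}\le\theta T$. If $\theta<1$, Lemma~\ref{lem:edge} applies. Otherwise $\err\le1\le\theta$.
\end{proof}

\subsection{The probabilistic ingredient}\label{sec:prob}

In the next lemma, $K$ stands for the number of triangles on an edge and $M$ for the number of clean witnesses.

\begin{lemma}[Sum over pairs]\label{lem:moment}
Let $\rho,s,\kappa\in(0,1]$ and $g\in\Sph$. Let $K\sim\Bin(n-2,\rho)$ and, given $K$, let $M\sim\Bin(K,s)$. Given $(K,M)$, let $\nu_1,\dots,\nu_M$ be i.i.d.\ unit vectors in $g^\perp$ whose law satisfies $\Exp|h\cdot\nu|\ge\kappa$ for every unit $h\perp g$. Then
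\[
 T=\sum_{1\le\ell\le M/2}\|\nu_{2\ell-1}\times\nu_{2\ell}\|
 \qquad\text{satisfies}\qquad
 \Prob\{T\le\kappa sK/8\}\le2e^{-n\rho\kappa s/100}.
\]
\end{lemma}

\begin{proof}
We have $\|\nu_1\times\nu_2\|=|(g\times\nu_1)\cdot\nu_2|$, and $g\times\nu_1$ is a unit vector orthogonal to $g$. So, given $(K,M)$, the terms of $T$ are independent, lie in $[0,1]$, and have mean at least $\kappa$. Thus $\Exp[T\mid K,M]\ge\kappa(M-1)/2$.

By convexity, $e^{-x}\le1-0.6x$ on $[0,1]$. Consequently $\Exp e^{-X}\le e^{-0.6\,\Exp X}$ whenever $X$ is a sum of independent $[0,1]$-valued variables. After Markov's inequality, apply this to $T$ given $(K,M)$, then to $0.3\kappa M$ given $K$, and then to $0.055\kappa sK$:
\begin{align*}
 \Prob\{T\le\kappa sK/8\}
 &\le\Exp\,e^{\kappa sK/8-T}
 \le e^{0.3}\,\Exp\,e^{\kappa sK/8-0.3\kappa M}\\
 &\le e^{0.3}\,\Exp\,e^{(0.125-0.18)\kappa sK}
 \le e^{0.3}\,e^{-0.033(n-2)\rho\kappa s}.
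\end{align*}
Finally, $e^{0.3}<2$ and $n-2\ge n/3$.
\end{proof}

\subsection{Erd\H{o}s--R\'enyi and random geometric phase transitions}\label{sec:random}

Let the locations be i.i.d.\ with law $\mu$. Given the locations and the graph, each edge is clean independently with probability $1-q$. Put
\[
 W_{x,y}(z,h)=\|P_{\operatorname{span}\{z-x,z-y\}^\perp}h\|.
\]
For a nondegenerate triangle $xyz$ with unit normal $\nu$, this equals $|h\cdot\nu|$. In the two graph models below, $x,y$ range over distinct points in the support of $\mu$, and $h$ over unit vectors orthogonal to $x-y$. All constants are positive.

\begin{itemize}[leftmargin=3.8em]
\item[(ER)] The graph is $G(n,p)$, independent of the locations, and $\Exp_{Z\sim\mu}W_{x,y}(Z,h)\ge c_0$. Set $(\rho,\kappa)=(p^2,c_0)$.
\item[(RGG)] Cameras within distance $r$ are joined. Whenever $\|x-y\|\le r$, the lens $L=\{z:\|z-x\|\le r,\ \|z-y\|\le r\}$ satisfies $\mu(L)\ge v_-r^3$ and $\Exp_{Z\sim\mu(\cdot\mid L)}W_{x,y}(Z,h)\ge c_{\rm lens}$. Set $(\rho,\kappa)=(v_-r^3,c_{\rm lens})$.
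\end{itemize}
In both cases $\kappa\le1$, because $W\le1$.

\begin{theorem}[Recovery on random view graphs]\label{thm:random}
In either model, assume that the following hold almost surely.
\begin{enumerate}[leftmargin=3em]
\item[(R1)] \textbf{Support.} Conditional on a $\sigma$-field that determines the graph, $R$, and the initial directions, each $A_e$ in~\eqref{eq:support} averages at least $N_{\min}$ independent terms. Its conditional mean equals $A_+$ for $e\in R$ and is at most $A_-$ for $e\notin R$.
\item[(R2)] \textbf{Candidates.} On each edge, exact inliers (normals orthogonal to $g_e^\star$) form a fraction at least $\pi_{\min}$. There are at least two of them, and no two are parallel. The pool contains the normalized nonzero cross products of $B$ independent, uniformly sampled pairs of normals.
\item[(R3)] \textbf{Retention.} If $ij\in E$ and $ik,jk\in R$, then $t_i,t_j,t_k$ are not collinear and $k\in\cN_{ij}$.
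\end{enumerate}
Fix $\zeta\in(0,1)$ and set
\[
 s=(1-q)^2,\qquad u=\sqrt{\frac{\log(2n^2/\zeta)}{2N_{\min}}},\qquad \Delta=A_+-A_--4u .
\]
If $\Delta>0$ and
\begin{equation}\label{eq:cond}
 n\rho\kappa s\ge100\log\frac{n^2}{\zeta},\qquad
 B\pi_{\min}^2\ge2\log\frac{n^2}{\zeta},\qquad
 \frac{8}{\kappa s}e^{-\beta\Delta}\le1,
\end{equation}
then, with probability at least $1-2\zeta$, one sweep gives $g_{ij}^+=\pm g_{ij}^\star$ for all $ij\in E$.
\end{theorem}

\begin{proof}
Fix a pair $ij$ and condition on $ij\in E$. We bound three failure probabilities.

\emph{Triangles.} Condition also on $t_i,t_j$. Each other camera is independently a common neighbor with the same probability $\rho'\ge\rho$, namely $p^2$ or $\mu(L)$. By (R3), each of the $K$ common neighbors then belongs to $\cG$ independently with probability $s$. Given these two sets, the locations indexed by $\cG$ are i.i.d.\ with law $\mu$ or $\mu(\cdot\mid L)$. So their normals, listed in order of camera index, satisfy Lemma~\ref{lem:moment} with $\rho'$ in place of $\rho$. Their sum over pairs obeys $T>\kappa sK/8$, except with probability at most $2\zeta/n^2$.

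\emph{Support.} Hoeffding's inequality~\cite{hoeffding} says that an average of $N$ independent $[0,1]$-valued variables differs from its mean by more than $u$ with probability at most $2e^{-2Nu^2}$. So $A_{ij}$ is within $u$ of its conditional mean, except with probability at most $\zeta/n^2$.

\emph{Recall.} With $I\ge2$ inliers, a sampled pair consists of two distinct inliers with probability at least $I(I-1)/N_{ij}^2\ge\pi_{\min}^2/2$. Such a pair produces $\pm g_{ij}^\star$. So the pool contains the truth, except with probability at most $e^{-B\pi_{\min}^2/2}\le\zeta/n^2$.

There are fewer than $n^2/2$ pairs $ij$. Hence, with probability at least $1-2\zeta$, none of these failures occurs on any edge. On that event every edge has gap $\Delta$, since $H_k\ge2A_+-2u$ on $\cG$ and $H_k\le A_++A_-+2u$ on $\cB$. Summing~\eqref{eq:pair} over the pairs of clean witnesses gives~\eqref{eq:growth}, and
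\[
 T>\kappa sK/8\ge Ke^{-\beta\Delta}\ge|\cB|e^{-\beta\Delta}.
\]
Lemma~\ref{lem:edge} finishes the proof.
\end{proof}

\subsection{Summary: the original statements}\label{sec:compare}

The three theorems of~\cite{tride} also assume that every false candidate has error at least $\eta$. If $\eta>1$, the pools contain no false candidates and recovery is automatic once recall holds. So let $\eta\le1$.

\paragraph{Deterministic theorem (\cite[Theorem~H.6]{tride}).}
Its hypotheses (D1)--(D5) are those of Theorem~\ref{thm:det} together with $\eta$-separation. Its conclusions are the error bound $\theta$, and exact recovery when $\theta<\eta$. Theorem~\ref{thm:det} contains both.

\paragraph{Erd\H{o}s--R\'enyi theorem (\cite[Theorem~H.12]{tride}).}
Its hypotheses (E1)--(E2) give exact initialization on $R$ and (R1), and (E5) is (R3). Hypothesis (R2) is (E3) together with the nonparallel-inlier condition that the original proof uses through~\cite[Lemma~H.9]{tride}, written for a finite list of normals. Any other sampling convention with success probability at least $c\pi_{\min}^2$ per pair only changes the constant $2$ in~\eqref{eq:cond} to $1/c$. Our $\Delta$ is their $\Delta_{\rm eff}$. Since $c_0,\eta\le1$, their conditions
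\[
 np^2s\ge Cc_0^{-2}\log\frac{n^2}{\zeta},\qquad
 B\pi_{\min}^2\ge C\log\frac{n^2}{\zeta},\qquad
 \frac8{c_0s}e^{-\beta\Delta}<\eta
\]
imply~\eqref{eq:cond} for $C\ge100$. Taking $p=1$ gives their complete-graph corollary.

\paragraph{Random geometric theorem (\cite[Theorem~H.15]{tride}).}
Their lens assumption gives (RGG), along with an upper bound $\mu(L)\le v_+r^3$ that we do not need. Their coverage and recall conditions imply ours for $C\ge\max\{2,100/(v_-c_{\rm lens})\}$, a dependence that their statement allows. Their sharpness condition $8v_+e^{-\beta\Delta}/(v_-c_{\rm lens}s)<\eta$ implies ours because $v_+\ge v_-$.

\end{document}
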